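# WHEN DO FACE CENTROIDS CERTIFY THE MINIMUM VOLUME ENCLOSING SIMPLEX IF SOME ENDMEMBERS DOMINATE NO PIXEL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noiseless blind hyperspectral unmixing with $N\ge4$ endmembers, the minimum volume enclosing simplex (MVES) is known to be correct if, for each ordered pair of endmembers, some pixel mixes only those two and the first dominates. This paper removes the dominance requirement. Suppose that each edge of the true simplex carries a pixel, at any position, and that the convex hull of the data contains the centroids of the faces of codimension two. We prove that the true simplex is then an MVES, and we determine exactly when it is the only one. Codimension one is necessary but not sufficient. Next, suppose that every set of $k$ endmembers supports a pixel, that $N>Ck$ for an absolute constant $C$, and that the hull contains a nearly uniform mixture on each face of codimension $2,\dots,Ck$. Then the MVES identifies the endmembers if and only if the hull contains the $N$ facet centroids. Both results cover data that are not sufficiently scattered.

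**Index Terms—** Hyperspectral unmixing, minimum volume enclosing simplex, identifiability, face centroids, determinant inequalities

## 1. INTRODUCTION

Blind hyperspectral unmixing seeks the spectra of the materials in a scene, called endmembers, from pixels in which they are mixed. Craig [1] proposed to estimate them by the vertices of the smallest simplex that contains the data. This MVES criterion can succeed even when no pixel is pure.

Ma, Lin, Li and Chi [2] gave a concrete guarantee of this kind, based on pixels that mix two endmembers. It follows from the uniform pixel purity condition of [3]. That condition is equivalent to the sufficiently scattered condition (SSC) used in [4]; see [5, 6]. The SSC requires the convex hull of the abundances to contain the ball inscribed in the unit simplex. To our knowledge it remains the weakest general sufficient condition in the literature, and the recent noise analysis in [6] uses a quantitative form of it.

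On the side of necessity, Klee [7] showed that the hull must contain the centroid of every facet of an MVES. The two conditions are far apart. Klee's concerns $N$ points and asks each endmember to reach abundance $1/(N-1)$. The SSC concerns a whole ball and asks each endmember to reach $2/N$. This suggests the following question:

*If every small set of endmembers supports a pixel, with no control on its proportions, does a condition of Klee's type already guarantee global identifiability?*

We give two affirmative answers. For pixels on all edges, centroids of codimension two make the true simplex an MVES, all ties can be listed, and "two" is best possible. This contains the result of [2] for every $N\ge4$. For pixels on all $k$-vertex faces, with $N/k$ large and under a balance assumption, Klee's condition itself is necessary and sufficient.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-one vector, $\mathbf e_i$ is the $i$th unit vector, and $t^\pm=\max\{\pm t,0\}$. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

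## 2. PROBLEM STATEMENT AND BACKGROUND

We use the noiseless linear mixing model
$$\mathbf x_l=\mathbf A\mathbf s_l,\qquad l=1,\dots,L,\tag{1}$$
with $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$. The standing assumptions are:

- i) each abundance vector $\mathbf s_l$ lies in $\mathcal T_e=\mathrm{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$;
- ii) $\mathbf A$ has rank $N$;
- iii) $[\mathbf s_1,\dots,\mathbf s_L]$ has rank $N$.

An MVES is an $(N-1)$-dimensional simplex of least volume that contains all pixels. *Perfect identifiability* means that $\mathcal T_a=\mathrm{conv}\{\mathbf a_1,\dots,\mathbf a_N\}$ is the only MVES.

Write $\mathcal S=\mathrm{conv}\{\mathbf s_1,\dots,\mathbf s_L\}$. A face of $\mathcal T_e$ of codimension $t$ is obtained by setting $t$ abundances to zero. Its centroid is the equal mixture of the other $N-t$ endmembers. Facets have codimension one.

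The two closest earlier results are as follows.

**Fact 1 ([2], Claim 1)** *Suppose that for all $i\ne j$ some abundance vector equals $\alpha_{ij}\mathbf e_i+(1-\alpha_{ij})\mathbf e_j$ with $\alpha_{ij}>1/2$. Then perfect identifiability holds if $N\ge4$, or if $N=3$ and all $\alpha_{ij}>2/3$.*

**Fact 2 ([7])** *If $\mathcal T_a$ is an MVES, then $\mathcal S$ contains every facet centroid of $\mathcal T_e$.*

## 3. THE MAIN RESULTS

Our first assumption concerns only which endmembers are absent from a pixel.

**Assumption 1 (order $k$)** For every set of $k$ endmembers, some abundance vector vanishes outside that set.

For $k=2$, this says that each closed edge of $\mathcal T_e$ contains an abundance vector.

**Claim 1** *Let $N\ge4$. Suppose that Assumption 1 holds with $k=2$, and that $\mathcal S$ contains the centroid of every face of codimension two. Then $\mathcal T_a$ is an MVES. It is the only one unless there is a set $I$ of four endmembers such that*
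$$s_i\le\sum_{j\in I\setminus\{i\}}s_j\qquad\text{for all } i\in I,\ \mathbf s\in\mathcal S.\tag{2}$$
*Each such $I$ gives one further MVES, obtained by replacing $\mathbf a_i$ with $\frac12\sum_{j\in I}\mathbf a_j-\mathbf a_i$ for all $i\in I$. There are no others.*

Under the hypothesis of Fact 1, $\mathcal S$ contains all edge midpoints, and hence all the required centroids. The dominant pixels also violate (2). Claim 1 therefore contains Fact 1 for $N\ge4$.

For general $k$, we let the points on the lower-dimensional faces deviate from the centroids.

**Assumption 2 (balance, with constants $C,\varepsilon$)** For $2\le t\le Ck$, each face of codimension $t$ contains a point of $\mathcal S$ whose $N-t$ abundances on that face satisfy
$$\min_i s_i\ \ge\ \Big(1-\frac{\varepsilon t}{k\log k}\Big)\max_i s_i .$$

**Claim 2** *There are an absolute positive integer $C$ and an absolute $\varepsilon>0$ with the following property. Let $k\ge2$ and $N>Ck$, and suppose that Assumptions 1 and 2 hold. Then perfect identifiability holds if and only if $\mathcal S$ contains the $N$ facet centroids.*

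We note three implications.

First, the centroid of a face is an average of centroids of smaller faces. So, under Assumption 1 and for $N>Ck$, perfect identifiability holds whenever $\mathcal S$ contains the centroids of codimension $Ck$. Section 5 shows that codimension $k-1$ is insufficient for every $N\ge2k-1$. Thus the order $k$ is optimal, and the codimension in Claim 1 is exact.

Second, the pixels in Assumption 1 may have arbitrarily lopsided proportions. The centroids may be supplied by other, heavily mixed pixels. Section 5 gives such data for which Claim 1 applies and the SSC fails.

Third, for given abundances, the centroid hypothesis of Claim 1 amounts to $\binom N2$ linear feasibility problems. The SSC is NP-hard to check in general; see [8].

## 4. PROOF OF THE MAIN RESULTS

### 4.1. Reduction to a determinant bound

Let $\mathcal K=\{\mathbf y:\mathbf y^T\mathbf s\ge0\ \text{for all }\mathbf s\in\mathcal S\}$. Call $\mathbf B\in\mathbb R^{N\times N}$ *feasible* if it is nonsingular, its rows lie in $\mathcal K$, and each column sums to one. The following reduction is standard [3, 4].

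**Proposition 1** *The enclosing simplices are those with vertex matrix $\mathbf A\mathbf B^{-1}$ for feasible $\mathbf B$. Such a simplex has volume $\mathrm{vol}(\mathcal T_a)/|\det\mathbf B|$.*

*Proof.* By iii), an enclosing simplex has the same affine hull as $\mathcal T_a$. Let column $j$ of $\mathbf B$ hold the barycentric coordinates of $\mathbf a_j$ in that simplex. Those of $\mathbf x_l$ are then $\mathbf B\mathbf s_l$. ∎

Fact 2 follows quickly. If the centroid of facet $i$ is not in $\mathcal S$, some $\mathbf y\in\mathcal K$ has $\sum_{j\ne i}y_j<0$. For small $t>0$, the matrix $\mathrm{diag}(\mathbf 1-t\mathbf y)+t\mathbf e_i\mathbf y^T$ is feasible and has determinant $\prod_{j\ne i}(1-ty_j)>1$.

The proof under the SSC [4] combines Hadamard's inequality with the bound $\|\mathbf y\|\le\mathbf 1^T\mathbf y$ on $\mathcal K$. That bound can fail here. We therefore first multiply column $j$ by a factor $1-u_j$ that depends on its negative entries. Weighting columns in this way was suggested by Schinzel's determinant inequality [9].

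The cost of this scaling is $\kappa(u)=-\log(1-u)-u$. The function
$$2\kappa(u)/u=u+\tfrac23u^2+\tfrac24u^3+\cdots$$
increases from $0$ to $\infty$ on $[0,1)$ and lies between $u$ and $u/(1-u)$. Let $\bar u(n)$ be its inverse. Then
$$\kappa(u)\le nu/2\qquad\text{for }0\le u\le\bar u(n),\tag{3}$$
with equality only at the endpoints.

**Lemma 1** *Let $n>0$, $w=1/(1-\bar u(n))$, $v=w-1$ and $0<X\le n/w$. For $p,\beta\ge0$ and $0\le q\le\min\{p,\beta+\beta^2\}$, put*
$$\ell=\sqrt{1+p^2+\beta^2+wq},\qquad\sigma=p+\beta+v/2 .$$
*Then $1+\log(X\ell)<X\sigma$.*

*Proof.* We have $X\le2\kappa/v$, where $\kappa=\log(1+v)-v/(1+v)$. This gives
$$X\le v/(1+v),\qquad X\le(5+2v)/18.\tag{4}$$
The first bound follows from the series above. For the second, $v(5+2v)/36-\kappa$ has derivative $(v-1)(4v^2+17v-5)/(36(1+v)^2)$. Its minimum is therefore at $v=0$ or $v=1$, where it equals $0$ and $25/36-\log2>0$.

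We may take $q=\min\{p,\beta+\beta^2\}$. For fixed $p+\beta$, the function $\ell^2$ is then convex in $\beta$ on each side of the point where $p=\beta+\beta^2$. So two cases suffice. In both, note that $\ell<\sigma$ implies the conclusion.

*Case $p\beta=0$.* With $\tau=p+\beta$, we must show that
$$1+\log X+\tfrac12\log(1+\tau^2)-X(\tau+v/2)<0 .$$
The point $\tau=0$ belongs to the next case. At an interior maximum, $\tau\ge1$ and $\tau/(1+\tau^2)=X$. Then $v\tau\ge1$: this is clear if $v\ge1$, and otherwise it follows from $X\le v/(1+v^2)$. Hence $\ell<\sigma$ at that maximum.

*Case $p=q=\beta+\beta^2$.* If $\beta\ge1$, then $\ell^2-\sigma^2=1+q(1-2\beta)-v\beta-v^2/4<0$. Let $\beta\le1$ and $W=\ell^2-\frac56\sigma^2$. Expanding, and then maximizing over $v$, gives
$$\begin{aligned}W+\tfrac v2&=1+\beta-\tfrac13\beta^2-\tfrac43\beta^3+\tfrac16\beta^4+\tfrac v6(3-4\beta+\beta^2)-\tfrac5{24}v^2\\&\le\tfrac{13}{10}+\tfrac15(\beta+2\beta^2-8\beta^3+\beta^4)<\tfrac{11}8 .\end{aligned}$$
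The last step uses $\beta^4\le\beta^3$ and $\beta+2\beta^2-7\beta^3\le8/27$. If $W>0$, then (4) and the arithmetic–geometric mean inequality give
$$X^2W\le(5+2v)^2(11-4v)/2592\le343/2592<2/15 .$$
So in all cases $(X\ell)^2<\frac2{15}+\frac56s^2$, where $s=X\sigma$.

It remains to show that $\exp(2s-2)-\frac56s^2\ge\frac2{15}$ for $s\ge0$. This holds at $s=0$ and as $s\to\infty$. At a critical point, $\exp(2s-2)=\frac56s$, so the value is $\frac56s(1-s)$. The convex function $\exp(2s-2)-\frac56s$ is positive at $1/5$ and $4/5$ and negative at $1/2$. All critical points therefore lie in $(1/5,4/5)$, where $\frac56s(1-s)>\frac2{15}$. ∎

### 4.2. Proof of Claim 1

The hypotheses give three properties of vectors $\mathbf y,\mathbf y'\in\mathcal K$.

- (P1) $\mathbf y$ has at most one negative entry.
- (P2) If $y_i=-x<0$ and $y'_j=-x'<0$ with $i\ne j$, then $y_jy'_i\ge xx'$.
- (P3) Deleting any two entries of $\mathbf y$ leaves a nonnegative sum.

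For (P2), the pixel on edge $ij$ satisfies $s_jy_j\ge s_ix$ and $s_iy'_i\ge s_jx'$. These force $s_is_j>0$, and we multiply them. Both (P1) and (P2) survive positive scaling of the coordinates.

Lowering an entry of a vector never decreases $\|\mathbf y\|-\mathbf 1^T\mathbf y$. This yields a fourth fact.

- (P4) Suppose that a vector has entries $-x<0$ and $a,a'\ge0$, and that its other entries are nonnegative with sum at least $x$. If $aa'\ge x^2$, its norm is at most its sum, strictly so if $aa'>x^2$.

Indeed, lower the other entries until they sum to $x$. The total sum is then $a+a'$, and the squared norm is at most $a^2+a'^2+2x^2$.

**Step 1: choice of the scaling.** Fix a feasible $\mathbf B$ and let $n_j=\sum_ib_{ij}^-$. For $\mathbf u\in\prod_j[0,\bar u(n_j)]$ and a row $\mathbf y$ of $\mathbf B$, put $\tilde y_j=(1-u_j)y_j$. If $y_i=-x<0$, say that the row has *type $i$*, and set
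$$\Gamma(\mathbf y)=\|\tilde{\mathbf y}\|-\mathbf 1^T\tilde{\mathbf y}+xu_i/2 .$$
Let $G_i(\mathbf u)$ be the maximum of $\Gamma$ over the rows of type $i$, or $-\infty$ if there are none. It is nondecreasing in $u_j$ for $j\ne i$.

Consider those $\mathbf u$ that have at most two nonzero entries and satisfy $G_i(\mathbf u)\ge0$ whenever $u_i>0$. They form a compact set containing $\mathbf 0$. Choose one that maximizes $\sum_ju_j$.

Let $I_0=\{i:G_i(\mathbf u)\ge0\}$. Choose $J$ with $\mathrm{supp}\,\mathbf u\subseteq J\subseteq I_0$ and $|J|=\min\{2,|I_0|\}$. By maximality,
$$G_i(\mathbf u)=0\quad\text{or}\quad u_i=\bar u(n_i)\qquad\text{for each }i\in J.\tag{5}$$

We shall prove that every row of type $i$ satisfies
$$1+\log\|\tilde{\mathbf y}\|\le\mathbf 1^T\tilde{\mathbf y}-xu_i/2,\tag{6}$$
strictly if $u_i=\bar u(n_i)$. Inequality (6) holds whenever $\Gamma(\mathbf y)\le0$. It also holds for nonnegative rows, with $x=0$. Hadamard's inequality, (6) and (3) then give
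$$\log|\det\mathbf B|\le-\sum_j\log(1-u_j)+\sum_{\text{rows}}\log\|\tilde{\mathbf y}\|\le\sum_j\Big(\kappa(u_j)-\frac{n_ju_j}2\Big)\le0.\tag{7}$$

**Step 2: a normal form.** Take a row of type $i\in J$. Let $j$ be the other element of $J$, or any index other than $i$ if $|J|=1$. Write $w_l=1/(1-u_l)$, $w=w_i$, $v=w-1$ and $X=x/w$.

The vector $\tilde{\mathbf y}/X$ has entry $-1$ at $i$. Let $b$ be its entry at $j$, and let $p\ge q$ be its two largest entries outside $\{i,j\}$. Those columns are unscaled. By (P3), their entries other than $p$ sum to $w+r$ for some $r\ge0$, so $p>0$. Applying (P3) to the positions of $p$ and $q$ gives
$$q\le r+w_jb.\tag{8}$$
With $\tau=p+b+r$, we also have
$$\|\tilde{\mathbf y}\|^2/X^2\le1+b^2+p^2+q(w+r),\qquad\mathbf 1^T\tilde{\mathbf y}-xu_i/2=X(\tau+v/2).\tag{9}$$

Suppose that $\Gamma(\mathbf y)\ge0$. Lowering entries until $r=0$ shows that
$$0\le1+w\min\{p,w\}-2pb-v(p+b)-v^2/4.\tag{10}$$
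Define $\psi(p)=(1+p)/(2p)$ for $p\le1$ and $\psi(p)=2/(1+p)$ for $p\ge1$. This function is strictly decreasing and satisfies $\psi(1/p)=1/\psi(p)$. We claim that
$$\Gamma(\mathbf y)\ge0\ \Longrightarrow\ b\le\psi(p).\tag{11}$$

The right side of (10) strictly decreases in $b$, so it suffices to show that it is nonpositive at $b=\psi(p)$. For $p\le1$ it equals $-vb-v^2/4$. For $p\ge1$, both $p\psi(p)$ and $p+\psi(p)$ increase. With $p_0=\min\{p,w\}$, it is therefore at most
$$\frac{(p_0-1)^2-2v}{p_0+1}-\frac{v^2}4\le\frac{v^2-2v}{v+2}-\frac{v^2}4=-\frac{v((v-1)^2+7)}{4(v+2)}\le0 .$$

**Step 3: rows whose type is outside $J$.** If $|J|<2$, these rows have $\Gamma<0$. Otherwise write $J=\{1,2\}$. Choose rows of types 1 and 2 with $\Gamma\ge0$, and let $(b_1,p_1)$ and $(b_2,p_2)$ be their parameters. By (P2), $b_1b_2\ge1$. So (11) gives $\psi(p_1)\psi(p_2)\ge1$, that is, $p_1p_2\le1$.

Now let $\mathbf y$ have negative entry $-x$ outside $J$. By (P2), $\tilde y_1\ge x/p_1$ and $\tilde y_2\ge x/p_2$. Thus $\tilde y_1\tilde y_2\ge x^2$. By (P3) and (P4), $\Gamma(\mathbf y)\le0$.

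**Step 4: rows of type $i\in J$.** By (5), we may assume that $u_i=\bar u(n_i)$. Lemma 1 then applies with $n=n_i$.

Suppose first that $b\ge1$. By (9), $\|\tilde{\mathbf y}\|^2/X^2\le1+\tau^2+p(v-1)$. If $v\le1$, apply Lemma 1 with $(p,\beta,q)=(\tau,0,0)$. If $v>1$, this bound is less than $(\tau+v/2)^2$, because $\tau\ge p+1$. In both cases (6) is strict.

Suppose next that $b<1$. We claim that $w_j\le1+b$, which is trivial if $u_j=0$. Otherwise some row of type $j$ has $\Gamma\ge0$. By (P2), its parameter $b'$ satisfies $bb'\ge1$, so $b'>1$. Applying (10) to that row gives $(w_j-1)b'\le1$, which proves the claim.

Put $\beta=b+r$. From (8) we obtain $q\le\beta+\beta^2$ and $q\le r+2b$. The latter gives $b^2+qr\le\beta^2$. Now (9) and Lemma 1 give (6) strictly.

This proves (7), so $\mathcal T_a$ is an MVES.

**Step 5: the equality cases.** Let $|\det\mathbf B|=1$. The strictness statements for (3) and (6) force $\mathbf u=\mathbf 0$. Every row then satisfies $\|\mathbf y\|\le\mathbf 1^T\mathbf y$. Equality in (7) makes $\mathbf B$ orthogonal, with all row sums equal to one.

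Any nonnegative row or column is now a unit vector. Delete the rows that are unit vectors, together with their columns. If a block of order $m>0$ remains, each of its rows and columns has exactly one negative entry. By (P3), $m\ge4$.

Put the negative entries on the diagonal and set $r_{ij}=b_{ij}/|b_{ii}|$. For distinct $i,j,l$, (P4) gives $r_{ij}r_{il}\le1$, while (P2) gives
$$(r_{ij}r_{il})(r_{ji}r_{jl})(r_{li}r_{lj})\ge1 .$$
So every product $r_{ij}r_{il}$ equals one. Since $m\ge4$, every $r_{ij}$ equals one. Equating the sum and the norm of a row gives $m-2=\sqrt m$. Hence $m=4$ and the block is $\frac12\mathbf 1\mathbf 1^T-\mathbf I$.

This block is its own inverse, and the resulting $\mathbf B$ is feasible exactly when (2) holds. Claim 1 follows from Proposition 1. ∎

### 4.3. A determinant inequality that uses signs

Claim 2 requires a gain over Hadamard's inequality. For $t>0$ and $0\le\pi\le1$, let $f(t,\pi)=\pi\log(t/\sqrt\pi)+\pi$, with value $0$ at $\pi=0$. The bound $\log a\le a-1$ and the log-sum inequality give
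$$f(t,\pi)\le\min\big\{t+\tfrac12\pi\log\pi,\ t\sqrt\pi,\ \tfrac{\mathrm e}2t^2\big\},\qquad\sum_lf(t_l,\pi_l)\le f\Big(\|\mathbf t\|,\sum_l\pi_l\Big).\tag{12}$$

Let $\mathbf B$ be nonsingular, with column sums one and no zero entry. Sinkhorn's theorem [10] states that a positive square matrix becomes doubly stochastic after positive scalings of its rows and columns. Let $\mathbf P$ be this scaling of $(b_{ij}^2)$. Divide the entries of $\mathbf B$ into three kinds:

- *leading* entries are the positive ones with $P_{ij}>1/4$;
- *marked* entries form an arbitrarily chosen set of negative entries;
- all other entries are *minor*.

From now on, $n_j$ is the total magnitude of the marked entries in column $j$. Put $u_j=\min\{\bar u(n_j),3/4\}$ and $\tilde b_{ij}=(1-u_j)b_{ij}$. For row $i$, define
$$\nu_i=\sum_jb_{ij}^-,\qquad S_i=\sum_{\text{minor}}\tilde b_{ij}^+,\qquad R_i=\sum_{\text{minor}}f(1.8|\tilde b_{ij}|,P_{ij}).$$
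Finally, let $d_j=1-\max\{P_{ij}:b_{ij}>0\}$.

**Theorem 1** *There is an absolute $c>0$ such that, in this setting,*
$$\log|\det\mathbf B|\le\sum_i(R_i-S_i+\nu_i)-c\sum_j\big(\min\{n_j,n_j^2\}+d_j\big).$$

*Proof.* Let $Q_{ij}=\mathrm{sign}(b_{ij})\sqrt{P_{ij}}$. Since $\mathbf Q$ is a row and column scaling of $\mathbf B$, and $\mathbf P$ is doubly stochastic,
$$\log|\det\mathbf B|=\log|\det\mathbf Q|-\sum_j\log(1-u_j)+\sum_{i,j}f(|\tilde b_{ij}|,P_{ij})-N .$$
Let $\omega_j$ be the sum of $P_{ij}$ over the minor entries of column $j$, and let $\Omega=\sum_j\omega_j$. Put $\Psi_j=n_ju_j-\kappa(u_j)\ge0$ and
$$\Phi_j=\tfrac12\sum_{\text{leading}}P_{ij}\log P_{ij}+\sum_{\text{marked}}f(|\tilde b_{ij}|,P_{ij})-\tfrac12\omega_j-\Psi_j .$$
Apply the first bound in (12) to the leading entries, and use $\sum_i\tilde b_{ij}^+=(1-u_j)(1+\sum_ib_{ij}^-)$. With $\gamma=\log1.8-\frac12>0$, we obtain
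$$\log|\det\mathbf B|\le\sum_i(R_i-S_i+\nu_i)+\sum_j\Phi_j+\log|\det\mathbf Q|-\gamma\Omega.\tag{13}$$

*Columns with $n_j$ or $d_j$ away from zero.* We show that for each $\delta>0$ there is $c(\delta)>0$ such that
$$\max\{n_j,d_j\}\ge\delta\ \Longrightarrow\ \Phi_j\le-c(\delta)(1+n_j).\tag{14}$$
Drop the index $j$, and suppose first that $n>0$. Let $X=n(1-u)$, and let $\tau$ and $\pi$ be the sums of $P_{ij}$ over the leading and the marked entries. By (12),
$$\Phi+\Psi\le\tfrac12\tau\log\tau+f(X,\pi)-\tfrac12(1-\tau-\pi).$$
The right side is convex in $\tau\in[0,1-\pi]$. At $\tau=1-\pi$, the log-sum inequality bounds it by $1+\frac12\log(\tau^2+X^2)-\tau$. At $\tau=0$, it is at most $\pi(1+\log X)\le\max\{0,1+\log X\}$. Hence
$$\Phi\le g(X)-\Psi,\qquad g(X)=\max_{t\ge0}\big\{1+\tfrac12\log(t^2+X^2)-t\big\}.$$
If $u=\bar u(n)$, Lemma 1 with $\beta=q=0$ gives $g(X)<nu/2=\Psi$. If $u=3/4$, then $g(X)\le X=n/4$ and $\Psi\ge3n/8$. By continuity, this proves the bound in (14) whenever $n$ is bounded away from zero.

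For small $n$, use $f(n,\pi)=f(\mathrm en,\pi)-\pi\le11n^2-\pi$. Any leading entry other than the one with the largest $P_{ij}$ has $P_{ij}\le\frac12$, so it contributes at most $-P_{ij}/3$. Thus $\Phi\le11n^2-d/3$, also when $n=0$. This completes (14).

*The other columns.* Fix $\delta\le0.01$, and call column $j$ *good* if $n_j,d_j<\delta$. Let $\pi_j$ be the largest $P_{ij}$ over its marked entries, or $0$ if there are none. Then $\pi_j\le d_j$. The marked entries contribute at most $n_j\sqrt{\pi_j}$, and $\Psi_j=n_j^2/2+O(n_j^3)$. So a good column satisfies
$$\Phi_j\le-\tfrac12(n_j-\sqrt{\pi_j})^2-\tfrac12(d_j-\pi_j)+O(\delta)(n_j^2+d_j).\tag{15}$$

*The gain from the signs.* The columns $\mathbf q_j$ of $\mathbf Q$ are unit vectors. Put $\mu_j=\max_{l\ne j}(\mathbf q_j^T\mathbf q_l)^2$. Apply Gram–Schmidt in one order and in the reverse order. Each column follows its maximizing partner in one of the two, so
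$$4\log|\det\mathbf Q|\le\sum_j\log(1-\mu_j)\le-\sum_j\mu_j .$$

Let $D$ be the number of columns with $d_j>0.01$. Exactly $D$ rows have no positive entry with $P_{ij}\ge0.99$. The values $\pi_j$ attained in these rows sum to at most $D$.

Consider any other good column $j$ with $\pi_j>0$, attained in row $i'$. That row has a positive entry with $P_{i'l}\ge0.99$, where $l\ne j$. Let $i$ be the row in which column $j$ has its positive entry with $P_{ij}=1-d_j$. Cauchy–Schwarz on the rows other than $i,i'$ gives
$$\mathbf q_j^T\mathbf q_l\le-\sqrt{0.99\,\pi_j}+Q_{il}^++0.1\sqrt{d_j}.$$
Therefore $\pi_j\le4\mu_j+4(Q_{il}^+)^2+d_j/30$. The entry $(i,l)$ is minor if it is positive, and different $j$ have different $i$. Summing gives
$$\sum_{\text{good}}(\pi_j-d_j/30)\le-16\log|\det\mathbf Q|+4\Omega+D .$$
With $c_0=\min\{1/16,\gamma/4,c(0.01)/2\}$, it follows that
$$\log|\det\mathbf Q|-\gamma\Omega\le c_0D-c_0\sum_{\text{good}}(\pi_j-d_j/30).$$

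Insert this in (13). By (14), half of the sum of $\Phi_j$ over the columns that are not good absorbs $c_0D$. By (15), each good column contributes at most
$$-\tfrac12(n_j-\sqrt{\pi_j})^2-\tfrac{29}{30}c_0d_j+O(\delta)(n_j^2+d_j)\le-\big(c_0/4-O(\delta)\big)(n_j^2+d_j).$$
Here we used $n_j^2\le2(n_j-\sqrt{\pi_j})^2+2d_j$. Since $c_0$ does not depend on $\delta$, a small absolute $\delta$ finishes the proof. ∎

### 4.4. Proof of Claim 2

Under Assumption 1, every $\mathbf y\in\mathcal K$ has at most $k-1$ negative entries. We first show that the large ones are confined to $O(k)$ coordinates. The argument uses random selection, as in the probabilistic proof of Turán-type bounds [11].

Fix an integer $\Lambda\ge8$ and put $m=16\Lambda k$. Let $p_1\ge p_2\ge\cdots$ be the positive entries of $\mathbf y$, padded with zeros, and let $h(\mathbf y)=p_4+\dots+p_m$.

**Theorem 2** *Under Assumption 1, there is a set $J$ with $|J|\le m$ and the following property. For every $\mathbf y\in\mathcal K$, the $l$th largest magnitude among its negative entries outside $J$ is at most $h(\mathbf y)/(\Lambda l)$.*

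*Proof.* Start with $J=\emptyset$. While the property fails, rescaling a violating vector gives $\mathbf y\in\mathcal K$ and a nonempty set $T$ disjoint from $J$ such that $y_j\le-1$ on $T$ and $h(\mathbf y)<\Lambda|T|$. Record $\mathbf y$ and add $T$ to $J$.

Suppose that $|J|$ comes to exceed $4(\Lambda+3)(k-1)$, and stop at the first such time. Then $|J|\le m$, since $|T|\le k-1$. Each recorded vector satisfies
$$\sum_{j\in J}\min\{1,y_j^+\}\le3+h(\mathbf y)\le(\Lambda+3)|T| .$$
Select the recorded vectors independently with probability $\theta=1/(2\Lambda+6)$, and add the selected ones. A coordinate $j\in J$ of the sum is negative if its own vector is selected and the other selected vectors have $\sum\min\{1,y_j^+\}<1$. By Markov's inequality, the expected number of negative coordinates is at least
$$\theta|J|-\theta^2(\Lambda+3)|J|=|J|/(4\Lambda+12)>k-1 .$$
This is impossible, because the sum lies in $\mathcal K$. ∎

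In particular, the negative entries outside $J$ have Euclidean norm at most $2h/\Lambda$. Their total magnitude is at most $2h\log k/\Lambda\le kh/\Lambda$.

The "only if" part of Claim 2 is Fact 2. For the converse, assume that $\mathcal S$ contains the facet centroids. Set $C=80\Lambda$, so that $Ck=5m$, and let $\eta=2\varepsilon/(k\log k)$. We will choose $\Lambda$ large and then $\varepsilon$ small.

**Step 1: the dual form of balance.** Let $\mathbf y\in\mathcal K$ and $\nu=\sum_jy_j^-$. Let $\xi_j\in[0,1]$ be weights on the positive entries of $\mathbf y$, with $\sum_j\xi_j\le5m$. Then
$$\sum_j(1-\xi_j)y_j^+\ \ge\ \nu-\eta\nu\Big(\sum_j\xi_j-1\Big)^+.\tag{16}$$
If $\boldsymbol\xi$ is the indicator of a set of size $t\ge2$, test $\mathbf y$ against the point in Assumption 2 and use $t\le2(t-1)$. For $t\le1$, use a facet centroid or the average of all of them. A general $\boldsymbol\xi$ is an average of indicators of sets of sizes $\lfloor\sum\xi_j\rfloor$ and $\lceil\sum\xi_j\rceil$. Since $(t-1)^+$ is linear between consecutive integers, (16) follows.

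**Step 2: marking.** Let $\mathbf B$ be feasible, with no zero entry. Mark all negative entries in the columns of $J$. This defines $n_j$ for $j\in J$.

For a row $\mathbf y$, let $\nu'$ be the sum of $y_j^-$ over those $j\in J$ with $n_j\ge1$. Call the row *tight* if $h\log k\le\nu$ and $\nu'\le\nu/4$. Mark all negative entries of the tight rows as well.

In a tight row, at most $\nu/4$ of the negative mass lies outside $J$. So at least $\nu/2$ lies in columns $j\in J$ with $n_j<1$, and hence $\nu\le2k$. Put $Y=\sum_{j\in J}\min\{n_j,1\}\le m$. Since $u_j\le\min\{n_j,1\}$,
$$\sum_{\text{tight}}\nu\le2Y,\qquad U:=\sum_ju_j\le3Y\le3m.\tag{17}$$
We now bound $R-S+\nu$ in each row. A row has at most three leading entries.

**Step 3: tight rows.** All minor entries of a tight row are positive. By (12), each contributes at most $\min\{0.9\tilde y_j,5\tilde y_j^2\}$ to $R$. If $S\ge10\nu$, then $R-S+\nu\le0$.

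Otherwise, take $\xi_j=1$ on the leading entries. On the minor entries, take
$$\xi_j=1-(1-u_j)(1-\min\{1,5\tilde y_j\})\le u_j+5\tilde y_j .$$
Their total is at most $3+U+50\nu\le5m$. If the row has $a$ leading entries, (16) gives
$$R-S+\nu\le\eta\nu\big((a-1)^++U+50\nu\big).$$
When $a\ge2$, each leading entry has $1/4<P_{ij}<3/4$, so its column has $d_j\ge1/4$. A column has at most three leading entries, so $\sum_{\text{rows}}(a-1)^+\le12\sum_jd_j$. By (17) and Cauchy–Schwarz,
$$\sum_{\text{tight}}(R-S+\nu)\le24k\eta\sum_jd_j+206\eta Y^2\le O(\Lambda\varepsilon)\sum_j\big(\min\{n_j,n_j^2\}+d_j\big).\tag{18}$$

**Step 4: the remaining rows.** Split the positive minor entries into those among the $m$ largest positive entries of $\mathbf y$ and the rest. Let $H$ and $T$ be their scaled sums, so that $S=H+T$. Since $u_j\le3/4$, we have $h\le4H$. Each entry in the second group is at most $h/(m-3)\le8H/m$.

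Use (16) with $\xi_j=u_j$ on the second group and $\xi_j=1$ on the other positive entries. These weights total at most $3+m+U\le5m$, so
$$E:=T-(1-5\eta m)\nu\ge0 .$$
Splitting $\nu$ by columns gives $T\le E+\nu\le E+\nu'+k+4kH/\Lambda$.

We bound $R$ using (12). The first group contributes at most $0.9H$. The negative minor entries lie outside $J$, and so contribute $O(H/\Lambda)$. The second group contributes at most $\phi(8HT/m)$, where $\phi(s)=\min\{5s,2\sqrt s\}$. Since $\phi$ is increasing and subadditive,
$$\phi(8HT/m)\le\frac{5H}{2\Lambda}+\frac{2(H+E+\nu')}{\sqrt\Lambda}.$$
The row is not tight, so $\nu\le4H\log k+4\nu'$. Also $S-\nu=H+E-5\eta m\nu$. Together these give
$$R-S+\nu\le-\frac H{10}-E+O(\Lambda^{-1/2}+\Lambda\varepsilon)(H+E+\nu')\le-\frac H{20}+\frac c4\nu',\tag{19}$$
once $\Lambda$ is a large absolute constant and $\Lambda\varepsilon$ is a small one. Here $c$ is the constant of Theorem 1.

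**Step 5: conclusion.** We have $\sum_{\text{rows}}\nu'\le\sum_j\min\{n_j,n_j^2\}$. Decrease $\varepsilon$ so that the coefficient in (18) is at most $c/4$. Theorem 1, (18) and (19) yield
$$\log|\det\mathbf B|\le-\frac c2\sum_j\min\{n_j,n_j^2\}-\frac1{20}\sum_{\text{not tight}}H.\tag{20}$$
The total negative mass of $\mathbf B$ is at most $\sum_jn_j+(4k/\Lambda)\sum_{\text{not tight}}H$.

Now let $\mathbf B$ be any feasible matrix with $|\det\mathbf B|\ge1$. For small $t>0$, the matrix $(1-t)\mathbf B+t\mathbf 1\mathbf 1^T/N$ is feasible and has no zero entry. By (20), its negative mass tends to zero with $t$. Thus $\mathbf B$ is nonnegative with column sums one, and Hadamard's inequality forces it to be a permutation matrix. Claim 2 follows from Proposition 1. ∎

## 5. WORKED EXAMPLES

**Beyond the SSC.** Let $N\ge5$ and $0<\delta\le1/(N-2)$. Take the following abundance vectors:

- $(\mathbf e_i+\mathbf e_j)/2$ for $i<j<N$;
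- $(1-\delta)\mathbf e_i+\delta\mathbf e_N$ for $i<N$;
- all equal mixtures of $N-2$ endmembers that include endmember $N$.

No pixel is pure. The hypotheses of Claim 1 hold, and the second family violates (2) for every $I$. So the endmembers are perfectly identified, however small $\delta$ is.

Endmember $N$ never exceeds abundance $1/(N-2)<2/N$. Hence Fact 1, the purity condition of [3] and the SSC all fail to apply. For $N=10$, this peak abundance is $1/8$. Fact 1 requires more than $1/2$, the SSC requires $1/5$, and identifiability is impossible below $1/9$.

**Sharpness of the codimension.** Let $k\ge2$ and $N\ge2k-1$. Take all equal mixtures of $k$ of the first $2k-1$ endmembers, and a pure pixel for each remaining endmember. Assumption 1 holds, and $\mathcal S$ contains all centroids of codimension $k-1$.

Let $\mathbf B$ equal $(\mathbf 1\mathbf 1^T-k\mathbf I)/(k-1)$ on the first $2k-1$ coordinates and the identity on the others. It is feasible, and
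$$|\det\mathbf B|=\big(k/(k-1)\big)^{2k-2}>1 .$$
So $\mathcal T_a$ is not an MVES. This also shows that Assumption 2 cannot simply be dropped from Claim 2.

**Both outcomes occur in Claim 2.** Let $\mathcal S=\{\mathbf s\in\mathcal T_e:s_i\le\theta_i\text{ for }i<k\}$, with all $\theta_i\ge1/N$. Assumption 1 holds. On a face of codimension $t$, give each capped endmember abundance $1/N$ and share the remainder equally. The ratio of the smallest to the largest abundance is at least $1-t/(N-k)$. So Assumption 2 holds for $N$ large in terms of $k$, whether or not the caps admit the facet centroids.

## 6. CONCLUSIONS AND DISCUSSIONS

For noiseless data with $N\ge4$ and a pixel on every edge, centroids of codimension one are necessary for the true simplex to be an MVES, and centroids of codimension two are sufficient. For pixels on all $k$-vertex faces, with $N>Ck$ and under the balance assumption, the facet centroids decide identifiability exactly.

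These conditions reach data outside the SSC. They do not contain the SSC, since sufficiently scattered data need not meet any edge. The case $N=3$ of Fact 1 is not improved. The constants in Claim 2 have not been made explicit, and we do not know whether the factor $\log k$ in Assumption 2 is needed. It also remains open whether, under Assumption 1, centroids of codimension exactly $k$ make the true simplex an MVES for every $k$, as they do for $k=2$.
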